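# m-Transportability: Completeness from a Single Parity Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the completeness theorem for *m-transportability*: a causal effect in a target environment is determined by observations there and experiments in $m$ source environments exactly when the selection diagram has no ms-hedge for it, and exactly when the algorithm **msID** returns a formula. The hard direction follows from one identity for products of random signs. The identity evaluates all experiments in all environments at once, and the resulting counterexamples are strictly positive. We assume no completeness result for identifiability, transportability, or *do*-calculus. The same construction handles conditional effects.

## 1 Introduction

An experiment is often run in one population to answer a question about another. Pearl and Bareinboim (2011) formalized this problem with selection diagrams, and Bareinboim and Pearl (2012) solved it for one source environment. Lee and Honavar (2013) and, independently, Bareinboim and Pearl (2013) gave a graphical criterion and a complete algorithm for $m$ sources.

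The difficult part is to show that the graphical obstruction, an *ms-hedge*, rules out transport. Lee and Honavar isolate a class of probability terms that no rewriting can eliminate, and then invoke the completeness of *do*-calculus. That step needs care, because *do*-calculus is not complete for arbitrary collections of input distributions (Kivva, Novik, and Kiyavash 2026). Bareinboim and Pearl construct counterexample models, which must be shown to agree on every experiment in every source. Lee, Correa, and Bareinboim (2020) treat restricted experiments and conditional effects through a more general obstruction. Kivva, Etesami, and Kiyavash (2023) point out that those last models violate positivity, and give a positive construction for conditional effects in a single environment, divided into several cases.

Our proof makes three simplifications. (i) Every source experiment makes the relevant part of our models uniform, so no experiments need to be compared individually. (ii) The formula that shows this also gives agreement in the target, positivity, and disagreement on the effect. It needs no induction on the hedge and no case distinction on the positions of the selection variables. (iii) Conditional effects are handled by inserting one more sign into one equation.

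The closest earlier arguments are the parity constructions of Shpitser and Pearl (2006b) and of Bareinboim and Pearl (2012; 2013). From the first we take the comparison of parity models on the two parts of a hedge, and our Lemma 1 is the multiplicative form of their parity count. From the others we take the use of selection variables to conceal the difference in the sources. Perturbed parity models appear in Shpitser (2013). Product state spaces are used to carry a discrepancy to the outcome by Sherman and Shpitser (2018), and layered counterexamples also appear in arXiv:2612.11242. Our contribution is a choice of noise under which all the checks reduce to equation (3) below.

## 2 Preliminaries

Let $G$ be an acyclic directed mixed graph on a finite set $\mathbf V$ of finite-valued variables. In a *causal model* on $G$, each variable is a function of its parents and of some mutually independent hidden variables. Two variables may share a hidden argument only if a bidirected edge joins them. We write $P_{\mathbf x}$ for the distribution after the equations of $\mathbf X$ are replaced by the constants $\mathbf x$.

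As usual, distributions are assumed strictly positive, so that conditional probabilities are defined. Our counterexamples are positive, and so they remain counterexamples if this assumption is dropped.

The induced subgraph on $\mathbf B$ is $G[\mathbf B]$. Its *c-components* are its connected components under bidirected edges. The ancestor set $An(\mathbf Y)$ includes $\mathbf Y$. An overline on a set deletes the edges with an arrowhead in it, and an underline deletes the directed edges leaving it. We use the soundness of the rules of *do*-calculus (Pearl 1995):

1. $P_{\mathbf x}(\mathbf y\mid\mathbf z,\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf w)$ if $\mathbf Y\perp\mathbf Z\mid\mathbf X,\mathbf W$ in $G_{\overline{\mathbf X}}$.
2. $P_{\mathbf x,\mathbf z}(\mathbf y\mid\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf z,\mathbf w)$ if the same d-separation holds in $G_{\overline{\mathbf X}\underline{\mathbf Z}}$.
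3. $P_{\mathbf x,\mathbf z}(\mathbf y\mid\mathbf w)=P_{\mathbf x}(\mathbf y\mid\mathbf w)$ if it holds in $G_{\overline{\mathbf X\cup\mathbf Z'}}$, where $\mathbf Z'=\mathbf Z\setminus An(\mathbf W)_{G_{\overline{\mathbf X}}}$.

A *sign* is a $\{-1,1\}$-valued variable. A sign with mean $\theta$ equals $t$ with probability $(1+\theta t)/2$, and it is *fair* if $\theta=0$. For signs $\alpha_V$, we write $\alpha_{\mathbf B}$ for the tuple indexed by $\mathbf B$ and $\alpha(\mathbf B)$ for its product. The bracket $[\,\cdot\,]$ around a statement is $1$ if it is true and $0$ otherwise.

## 3 *m*-Transportability

For each source $j\in\{1,\dots,m\}$, let $\Delta^j\subseteq\mathbf V$ be the set of variables whose mechanisms may differ from those of the target. The target has index $*$, and $\Delta^*=\emptyset$. The *selection diagram* $D$ adds a node and an edge $S_V\to V$ to $G$ for each $V\in\bigcup_j\Delta^j$. Put $\mathbf S^j=\{S_V:V\in\Delta^j\}$.

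**Definition 1 (*m*-Transportability).** A *family* consists of models $M^*,M^1,\dots,M^m$ on $G$ such that each $V\notin\Delta^j$ has the same function, and the same law of hidden arguments, in $M^j$ as in $M^*$. Its *information set* consists of $P^*(\mathbf v)$ and all distributions $P^j_{\mathbf w}(\mathbf v\setminus\mathbf w)$, including those with $\mathbf W=\emptyset$. A target effect is *m-transportable* if any two families with the same information set agree on it.

A *transport formula* is an expression in probabilities obtained from the information set. In the notation of selection diagrams, $P^*$ conditions on all selection variables, and deleting $\mathbf S^j$ by rule 1 turns a term of $P^*$ into a term of $P^j$. Selection nodes lie on no path between observed nodes, so a rule that applies in $G$ also applies in $D$.

Fix disjoint sets $\mathbf X$ and $\mathbf Y\ne\emptyset$, and put
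$$\mathbf A=An(\mathbf Y)_{G[\mathbf V\setminus\mathbf X]}.$$

**Definition 2 (ms-Hedge).** Let $\emptyset\neq\mathbf R\subseteq\mathbf T$. The set $\mathbf T$ is *$\mathbf R$-rooted* if $G[\mathbf T]$ has one c-component and every node of $\mathbf T\setminus\mathbf R$ has a child in $\mathbf T$. An *ms-hedge* for $P^*_{\mathbf x}(\mathbf y)$ is a pair of $\mathbf R$-rooted sets $\mathbf F'\subseteq\mathbf F$ such that
$$\mathbf R\subseteq\mathbf A,\qquad \mathbf F\cap\mathbf X\ne\emptyset,\qquad \mathbf F'\cap\mathbf X=\emptyset,\qquad \mathbf F'\cap\Delta^j\neq\emptyset\quad(1\le j\le m).$$

This is Lee and Honavar's notion, stated for node sets. To recover their trees, keep one outgoing arrow at each node outside $\mathbf R$, chosen inside $\mathbf F'$ for the nodes of $\mathbf F'$.

**Theorem 1.** *The following are equivalent.*

- (a) *$P^*_{\mathbf x}(\mathbf y)$ is m-transportable.*
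- (b) *There is no ms-hedge for $P^*_{\mathbf x}(\mathbf y)$.*
- (c) *The algorithm **msID** (Figure 1) returns an expression.*
- (d) *Do-calculus and the rules of probability reduce $P^*_{\mathbf x}(\mathbf y)$ to a transport formula.*

*When they hold, the expression in (c) is such a formula.*

Section 4 proves (a)⇒(b), which is the hard direction. Section 5 proves the other implications and extends the equivalence of (a) and (d) to conditional effects.

## 4 Characterizing *m*-Transportability

### 4.1 A Parity Identity

Suppose $G[\mathbf T]$ has one c-component. Place independent fair signs on its bidirected edges, and let $\sigma_V$ be the product of those at $V$. Thus $\sigma_V=1$ for $V\notin\mathbf T$.

**Lemma 1.** *For $\mathbf B\subseteq\mathbf T$ and real numbers $t_V$,*
$$\mathbb E\prod_{V\in\mathbf B}(1+t_V\sigma_V)=1+[\mathbf B=\mathbf T]\prod_{V\in\mathbf T}t_V .$$

*Proof.* The left side is $\sum_{\mathbf K\subseteq\mathbf B}\mathbb E\,\sigma(\mathbf K)\prod_{V\in\mathbf K}t_V$. If $\emptyset\ne\mathbf K\ne\mathbf T$, some edge has exactly one end in $\mathbf K$. Its sign occurs once in $\sigma(\mathbf K)$, so $\mathbb E\,\sigma(\mathbf K)=0$. In $\sigma(\mathbf T)$ every edge sign occurs twice, so $\sigma(\mathbf T)=\sigma(\emptyset)=1$. □

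### 4.2 Models on Hedges

Fix an ms-hedge. For each $\mathbf T\in\{\mathbf F,\mathbf F'\}$ we define a family $\mathcal M_{\mathbf T}$.

Choose a child $c(N)\in\mathbf T$ for each $N\in\mathbf T\setminus\mathbf R$. Choose also a child $d(N)\in\mathbf A$ for each $N\in\mathbf A\setminus\mathbf Y$, using the same $d$ in both families. Each $V\in\mathbf V$ is a pair of signs $(\alpha_V,\beta_V)$, given by

$$\alpha_V=\xi_V\,\sigma_V\prod_{N:\,c(N)=V}\alpha_N,\tag{1}$$

$$\beta_V=\eta_V\,\alpha_V^{[V\in\mathbf R]}\prod_{N:\,d(N)=V}\beta_N .\tag{2}$$

Here $\xi_V$ and $\eta_V$ are independent hidden signs private to $V$. In environment $k\in\{*,1,\dots,m\}$ their means are
$$\mathbb E\,\xi_V=2^{-1/|\mathbf T|}\,[V\in\mathbf T\setminus\Delta^k],\qquad \mathbb E\,\eta_V=\tfrac12 .$$

Substituting (1) into (2) shows that these are models on $G$. Source $j$ differs from the target only in the laws of $\xi_V$ for $V\in\Delta^j$, so they form a family.¹ The $\alpha$ coordinates create a bias in the parity of $\mathbf R$, and the $\beta$ coordinates carry it to $\mathbf Y$.

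**Lemma 2.** *In environment $k$ of $\mathcal M_{\mathbf T}$, under any intervention $do(\mathbf w)$,*
$$P^k_{\mathbf w}(\alpha_{\mathbf V\setminus\mathbf W})=2^{-|\mathbf V\setminus\mathbf W|}\Big(1+\tfrac12\,\big[\mathbf T\cap(\mathbf W\cup\Delta^k)=\emptyset\big]\;\alpha(\mathbf R)\Big).\tag{3}$$

*Proof.* Fix values $\alpha$ consistent with $\mathbf w$, and put $r_V=\alpha_V\prod_{c(N)=V}\alpha_N$. By (1), these values occur exactly when $\xi_V=r_V\sigma_V$ for every $V\notin\mathbf W$. Given the edge signs, this event has probability
$$2^{-|\mathbf V\setminus\mathbf W|}\prod_{V\in\mathbf T\setminus(\mathbf W\cup\Delta^k)}\big(1+2^{-1/|\mathbf T|}\,r_V\sigma_V\big).$$
Apply Lemma 1, noting that $\prod_{V\in\mathbf T}r_V=\alpha(\mathbf T)\,\alpha(\mathbf T\setminus\mathbf R)=\alpha(\mathbf R)$. □

**Theorem 2.** *If there is an ms-hedge for $P^*_{\mathbf x}(\mathbf y)$, the effect is not m-transportable.*

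*Proof.* In a source, the bracket in (3) is $0$ in both families under every intervention, because $\Delta^j$ meets $\mathbf F'\subseteq\mathbf F$. In the target without intervention, it is $1$ in both. Given $\alpha$ and the intervention, (2) makes the remaining $\beta_V$ a bijective function of their noises $\eta_V$, and this function is the same in both families. Hence the two information sets coincide and are strictly positive.

Now apply $do(\mathbf x)$ in the target. Since $\mathbf A$ avoids $\mathbf X$, we may multiply (2) over $V\in\mathbf A$. This gives $\beta(\mathbf A)=\eta(\mathbf A)\,\alpha(\mathbf R)\,\beta(\mathbf A\setminus\mathbf Y)$, that is, $\beta(\mathbf Y)=\eta(\mathbf A)\,\alpha(\mathbf R)$. By (3),
$$\mathbb E^*_{\mathbf x}\,\beta(\mathbf Y)=2^{-|\mathbf A|-1}\,[\mathbf T\cap\mathbf X=\emptyset].\tag{4}$$
This is zero for $\mathbf T=\mathbf F$ and nonzero for $\mathbf T=\mathbf F'$. □

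¹ As is customary, a function may ignore an argument, and a permitted discrepancy need not occur. To make every edge and discrepancy active, append to both families an independent coordinate drawn from one fixed positive family with that property. The arguments are unaffected.

## 5 Algorithm for *m*-Transportability

Figure 1 restates Lee and Honavar's algorithm, with the current node set $\mathbf H$ as an argument. Fix a topological order of $G$. We write $\mathbf H_{<V}$ for the nodes of $\mathbf H$ that precede $V$, and define $\mathbf H_{\le V}$ likewise. The diagram $D[\mathbf H]$ includes the selection nodes pointing into $\mathbf H$.

> **msID**$(\mathbf y,\mathbf x,P,\mathbf H)$
>
> 1. If $\mathbf X=\emptyset$, return $P(\mathbf y)$.
> 2. If $\mathbf H':=An(\mathbf Y)_{G[\mathbf H]}\neq\mathbf H$, return msID$(\mathbf y,\mathbf x\cap\mathbf H',P(\mathbf H'),\mathbf H')$.
> 3. If $\mathbf W:=(\mathbf H\setminus\mathbf X)\setminus An(\mathbf Y)_{G[\mathbf H\setminus\mathbf X]}\ne\emptyset$, return msID$(\mathbf y,\mathbf x\cup\mathbf w,P,\mathbf H)$.
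> 4. If $G[\mathbf H\setminus\mathbf X]$ has two or more c-components $\mathbf C_i$, return $\sum_{\mathbf h\setminus(\mathbf x\cup\mathbf y)}\prod_i$ msID$(\mathbf c_i,\mathbf h\setminus\mathbf c_i,P,\mathbf H)$.
> 5. Put $\mathbf C=\mathbf H\setminus\mathbf X$.
> 6. If $\mathbf S^j\perp\mathbf Y\mid\mathbf X$ in $D[\mathbf H]_{\overline{\mathbf X}}$ for some $j$, return $P^j_{\mathbf x}(\mathbf y)$.
> 7. If $G[\mathbf H]$ has one c-component, stop with FAIL$(\mathbf H,\mathbf C)$.
> 8. If $\mathbf C$ is a c-component of $G[\mathbf H]$, return $\sum_{\mathbf c\setminus\mathbf y}\prod_{V\in\mathbf C}P(v\mid\mathbf h_{<V})$.
> 9. Let $\mathbf C'$ be the c-component of $G[\mathbf H]$ containing $\mathbf C$. Return msID$\big(\mathbf y,\mathbf x\cap\mathbf C',\prod_{V\in\mathbf C'}P(v\mid\mathbf h_{<V}),\mathbf C'\big)$.

*Figure 1: The algorithm. The initial call is* msID$(\mathbf y,\mathbf x,P^*,\mathbf V)$.

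Each recursive call decreases $|\mathbf H|+|\mathbf H\setminus\mathbf X|$, so the algorithm terminates. From now on, $\mathbf X'$ and $\mathbf Y'$ denote the arguments of an arbitrary call, and $\mathbf A'=An(\mathbf Y')_{G[\mathbf H\setminus\mathbf X']}$. We use two observations.

**(O1)** Lines 2, 3 and 9 preserve $\mathbf A'$. A call that gets past line 3 has $\mathbf A'=\mathbf H\setminus\mathbf X'$, and line 4 replaces this set by its c-components.

**(O2)** The test for source $j$ in line 6 succeeds exactly when $\Delta^j\cap\mathbf C=\emptyset$, whether it is made in $D[\mathbf H]$ or in $D$. Indeed, once the edges into $\mathbf X'$ are deleted, conditioning on $\mathbf X'$ opens no collider. An open path from $S_V$ to $\mathbf Y'$ is therefore a directed path avoiding $\mathbf X'$. In $D[\mathbf H]$, such a path exists exactly when $V\in\mathbf A'=\mathbf C$. We need the assertion for $D$ only when $\mathbf H$ is closed under parents in $G$, and claim it only in that case, where the directed paths to $\mathbf Y'$ are the same in both diagrams.

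Let $Q[\mathbf B]=P^*_{\mathbf v\setminus\mathbf b}(\mathbf b)$, with $Q[\emptyset]=1$. The following identities go back to Tian and Pearl (2002). We include their derivation.

**Lemma 3.** *Do-calculus and the rules of probability yield the following.*

- (i) *If $\mathbf B'\subseteq\mathbf B$ is closed under parents in $G[\mathbf B]$, then $Q[\mathbf B']=\sum_{\mathbf b\setminus\mathbf b'}Q[\mathbf B]$.*
- (ii) *Each c-component $\mathbf C$ of $G[\mathbf B]$ satisfies $Q[\mathbf C]=\prod_{V\in\mathbf C}Q[\mathbf B_{\le V}]/Q[\mathbf B_{<V}]$. Consequently $Q[\mathbf B]=\prod_{\mathbf C}Q[\mathbf C]$.*

*Proof.* (i) Deleting the edges into $\mathbf V\setminus\mathbf B'$ isolates the nodes of $\mathbf B\setminus\mathbf B'$, so rule 3 applies.

(ii) By (i), the ratio for $V$ is $P^*_{\mathbf v\setminus\mathbf b_{\le V}}(v\mid\mathbf b_{<V})$. Let $\mathbf E=\mathbf B_{<V}\setminus\mathbf C$, and delete the edges into $\mathbf V\setminus\mathbf B_{\le V}$ and the arrows out of $\mathbf E$. No bidirected edge joins $\mathbf C$ to $\mathbf E$, so a path from $V$ can first enter $\mathbf E$ only along an arrow $N\to E$. Then $N$ precedes $V$ and is an intervened or conditioned non-collider, which blocks the path.

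Rule 2 therefore turns the observation of $\mathbf E$ into an intervention, and the ratio becomes $Q[\mathbf C_{\le V}]/Q[\mathbf C_{<V}]$. Both claims follow by telescoping. □

**Theorem 3 (Soundness).** *An expression returned by **msID** is a transport formula derivable from $P^*_{\mathbf x}(\mathbf y)$ by do-calculus and the rules of probability.*

*Proof.* Every call has $P=Q[\mathbf H]$. This holds initially, and lines 2 and 9 maintain it by Lemma 3.

We show by induction on the recursion that a successful call returns
$$\sum_{\mathbf a'\setminus\mathbf y'}Q[\mathbf A']=P^*_{\mathbf x',\,\mathbf v\setminus\mathbf h}(\mathbf y'),\tag{5}$$
where the two sides are equal by Lemma 3(i). Line 1 returns the right side. Lines 2, 3 and 9 preserve the left side by (O1). Lines 4 and 8 compute it by Lemma 3(ii).

Line 6 cannot succeed below a use of line 9, since it has already failed on the same set $\mathbf C$. So when it succeeds, only line 2 has reduced $\mathbf H$, and $\mathbf H$ is closed under parents in $G$. Rule 3 then removes the intervention on $\mathbf V\setminus\mathbf H$ from (5), and rule 1 with (O2) gives $P^j_{\mathbf x'}(\mathbf y')$.

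For the initial call, (5) is $P^*_{\mathbf x}(\mathbf y)$. □

**Lemma 4.** *If **msID** stops with* FAIL$(\mathbf H,\mathbf C)$*, then $\mathbf C$ is a c-component of $G[\mathbf A]$, and $\mathbf F=\mathbf H$, $\mathbf F'=\mathbf R=\mathbf C$ form an ms-hedge for the original effect.*

*Proof.* The first claim follows from (O1). In particular, $\mathbf C$ is $\mathbf C$-rooted and avoids $\mathbf X$. By (O2), it meets every $\Delta^j$.

Since line 2 did not apply, every node of $\mathbf H$ has a directed path to $\mathbf C$ within $\mathbf H$. Together with line 7, this shows that $\mathbf H$ is $\mathbf C$-rooted. Since line 1 did not apply, $\mathbf H\supsetneq\mathbf C$.

If $\mathbf H$ avoided $\mathbf X$, those directed paths would put $\mathbf H$ inside $\mathbf A$. This would contradict the maximality of the c-component $\mathbf C$. □

**Proof of Theorem 1 (Completeness).** Theorem 2 gives (a)⇒(b). Termination and Lemma 4 give (b)⇒(c). Theorem 3 gives (c)⇒(d) and the final assertion. The soundness of *do*-calculus gives (d)⇒(a). □

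### 5.1 Conditional Effects

Given $P^*_{\mathbf x}(\mathbf y\mid\mathbf z)$, use rule 2 to move nodes from $\mathbf Z$ to $\mathbf X$, one at a time, until none can be moved. Call the resulting effect *reduced*. This reduction is due to Shpitser and Pearl (2006a).

We need one standard fact about ordinary Bayesian networks. Every DAG admits a strictly positive distribution on binary variables that factorizes over it and whose conditional independences are exactly its d-separations. Indeed, almost every choice of conditional probability tables gives one (Meek 1995, Theorem 7).

**Theorem 4.** *A reduced effect $P^*_{\mathbf x}(\mathbf y\mid\mathbf z)$ is m-transportable if and only if $P^*_{\mathbf x}(\mathbf y,\mathbf z)$ is. Hence (a) and (d) are equivalent for all conditional effects.*

*Proof.* A transport formula for the joint effect gives one for the conditional effect by division. Suppose instead that the joint effect is not *m*-transportable. Define $\mathbf A$ using $\mathbf Y\cup\mathbf Z$ as the outcome. By Theorem 1 the algorithm fails, and we take the hedge $\mathbf C\subseteq\mathbf F$ of Lemma 4.

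*Choosing a node.* Call a path in $G[\mathbf V\setminus\mathbf X]$ *open* if its interior non-colliders lie outside $\mathbf Z$ and its colliders are ancestors of $\mathbf Z$ in that graph. Since the effect is reduced, each $Z\in\mathbf Z$ has an open path $\pi_Z$ to $\mathbf Y$ with an arrowhead at $Z$. Each node of $\pi_Z$ is an ancestor of an endpoint or a collider, and so lies in $\mathbf A$.

Some $N\in\mathbf A\setminus\mathbf Z$ equals, or is a parent of, a node $L\in\mathbf C$. This is immediate unless $\mathbf C\subseteq\mathbf Z$. In that case, follow $\pi_Z$ from any $Z\in\mathbf C$. Bidirected edges keep the path in $\mathbf C$, where its interior nodes must be colliders. Its first directed edge therefore points into $\mathbf C$, and we take the tail of that edge as $N$.

The node $N$ lies in $\mathbf Y$ or has an open path to $\mathbf Y$. To see this, take a shortest directed path in $G[\mathbf A]$ from $N$ to $\mathbf Y\cup\mathbf Z$. If it ends in $\mathbf Y$, we are done. If it ends at $Z\in\mathbf Z$, switch to $\pi_Z$ where the two paths first meet. The junction is either the collider $Z$ or an ancestor of $Z$ outside $\mathbf Z$, so the resulting path is open.

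*Inserting a sign.* Apply Meek's theorem to $G[\mathbf V\setminus\mathbf X]$, with a hidden parent in place of each bidirected edge, and put independent fair signs on $\mathbf X$. We obtain a positive model of signs $\gamma_V$ in which
$$g=\mathbb E[\gamma_N\mid\gamma_{\mathbf Y\cup\mathbf Z}]$$
is not a function of $\gamma_{\mathbf Z}$ alone.

Add $\gamma$, with its own hidden variables, as a third coordinate in every environment of $\mathcal M_{\mathbf F}$ and $\mathcal M_{\mathbf C}$. Multiply the right side of (1) for $V=L$ by $\gamma_N$. Since $L$ belongs to both $\mathbf F$ and $\mathbf C$, equation (3) holds conditionally on $\gamma$, with $\gamma_N\,\alpha(\mathbf C)$ in place of $\alpha(\mathbf R)$. The information sets therefore still coincide and are positive.

*Comparing the effects.* Work in the target under $do(\mathbf x)$, and put $b=\beta(\mathbf Y\cup\mathbf Z)$. In $\mathcal M_{\mathbf F}$ the bracket in (3) vanishes, so $(\alpha,\beta)$ is independent of $\gamma$. In $\mathcal M_{\mathbf C}$, the computation of (4) gives $\mathbb E[b\mid\gamma]=2^{-|\mathbf A|-1}\gamma_N$.

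If the conditional effects agreed, the law of $(\mathbf Y,\mathbf Z)$ in $\mathcal M_{\mathbf C}$ would be its law in $\mathcal M_{\mathbf F}$ multiplied by a function $\rho(\mathbf z)$. Since $\gamma$ has the same law in both, we would have
$$2^{-|\mathbf A|-1}g=\mathbb E_{\mathcal M_{\mathbf C}}[\,b\mid\gamma_{\mathbf Y\cup\mathbf Z}]=\mathbb E_{\mathcal M_{\mathbf F}}[\,b\,\rho(\alpha_{\mathbf Z},\beta_{\mathbf Z},\gamma_{\mathbf Z})\mid\gamma_{\mathbf Y\cup\mathbf Z}].$$
By independence, the right side depends only on $\gamma_{\mathbf Z}$. This contradicts the choice of $\gamma$. □

## 6 Conclusion

We have proved the ms-hedge criterion, the soundness and completeness of **msID**, and the completeness of *do*-calculus for *m*-transportability. The hard direction rests on a parity bias that survives only when every node of a rooted set keeps its target mechanism. Passive observation in the target preserves the bias for both sets of a hedge, and each source destroys it for both. The intervention on $\mathbf X$ destroys it for the larger set only.

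For unconditional effects, four values per variable suffice, whatever the graph and the number of sources. With no sources, the same argument proves the hedge criterion for ordinary identifiability. We have not treated sources that permit only some experiments, where several hedges must be handled together.

## References

Bareinboim, E., and Pearl, J. 2012. Transportability of causal effects: Completeness results. In *Proceedings of AAAI*, 698–704.

Bareinboim, E., and Pearl, J. 2013. Meta-transportability of causal effects: A formal approach. In *Proceedings of AISTATS*.

Kivva, Y.; Etesami, J.; and Kiyavash, N. 2023. On identifiability of conditional causal effects. In *Proceedings of UAI*, 1078–1086.

Kivva, Y.; Novik, A.; and Kiyavash, N. 2026. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Lee, S.; Correa, J. D.; and Bareinboim, E. 2020. General transportability: Synthesizing observations and experiments from heterogeneous domains. In *Proceedings of AAAI*, 10210–10217.

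Lee, S., and Honavar, V. 2013. m-Transportability: Transportability of a causal effect from multiple environments. In *Proceedings of AAAI*.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*. arXiv:1302.4973.

Pearl, J. 1995. Causal diagrams for empirical research. *Biometrika* 82(4):669–688.

Pearl, J., and Bareinboim, E. 2011. Transportability of causal and statistical relations: A formal approach. In *Proceedings of AAAI*, 247–254.

*Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions.* 2026. arXiv:2612.11242.

Sherman, E., and Shpitser, I. 2018. Identification and estimation of causal effects from dependent data. In *Advances in Neural Information Processing Systems*. arXiv:1902.01443.

Shpitser, I. 2013. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37(6). arXiv:1205.0241.

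Shpitser, I., and Pearl, J. 2006a. Identification of conditional interventional distributions. In *Proceedings of UAI*, 437–444.

Shpitser, I., and Pearl, J. 2006b. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 1219–1226.

Tian, J., and Pearl, J. 2002. A general identification condition for causal effects. In *Proceedings of AAAI*, 567–573.
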